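\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}

\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bK{\mathbf{K}}\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}\def\bgamma{\boldsymbol{\gamma}}
\def\bdelta{\boldsymbol{\delta}}\def\beps{\boldsymbol{\epsilon}}
\def\bmu{\boldsymbol{\mu}}\def\brho{\boldsymbol{\rho}}
\def\bGamma{\boldsymbol{\Gamma}}\def\bDelta{\boldsymbol{\Delta}}
\def\bLambda{\boldsymbol{\Lambda}}\def\bSigma{\boldsymbol{\Sigma}}
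\def\bOmega{\boldsymbol{\Omega}}
\def\E{\mathbb{E}}\def\Pro{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}
\newcommand{\CD}{\stackrel{d}{\longrightarrow}}
\newcommand{\CDb}{\stackrel{d^{\dag}}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{\textbf{A short proof of bootstrap validity in factor-augmented regressions with weak factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the bootstrap validity theorem of \citet{JY} for regressions on principal components whose signal eigenvalues grow at different rates.
The proof covers all three of their targets under their rate conditions, recovers their bias formulas, and establishes the original-sample limits as well.
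We split the panel along the true loadings before forming its Gram matrix.
This shows that, to the order that matters, the estimated factors are a linear transformation of the true factors measured with classical error.
All three biases then follow from the second-moment matrix of that error.
The resulting expansion is proved once and applies unchanged to the bootstrap sample.
Weyl's inequality is the only matrix perturbation result used.
\end{abstract}

\noindent\textbf{Keywords.} Principal components, Weak factors, Bootstrap, Measurement error, Asymptotic bias

\section{Introduction}

A factor-augmented regression explains a future outcome by $r$ latent factors and $p$ observed predictors, $y_{t+h}=\bgamma^{*\prime}\mathbf{f}_t^*+\bbeta'\mathbf{w}_t+\epsilon_{t+h}$ for $t=1,\dots,T$.
To run it, one replaces the factors by the principal components (PCs) of a panel $x_{t,i}=\mathbf{b}_i^{*\prime}\mathbf{f}_t^*+e_{t,i}$ of $N$ series.
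The replacement rotates the coefficient vector, and it can bias least squares by an amount comparable to the standard error.

\subsection{Weak factors, rotations, and bootstrap validity}

For strong factors, \citet{BN06} obtain a centered normal limit when $\sqrt T/N\to0$.
\citet{LN11} and \citet{GP14} study the bias that appears when this ratio has a positive limit, and the latter show that a residual bootstrap reproduces it.
\citet{BN23} allow weaker loadings.
With signal eigenvalues of orders $N^{\alpha_1},\dots,N^{\alpha_r}$, \citet{JUY23} introduce a population rotation $\bH$, and \citet{JUY25} analyze the bias relative to $\bH$ and to two data-dependent rotations $\hat\bH$ and $\hat\bH_q$.

The main result of \citet{JY}, henceforth JY, is their Theorem~2: the bootstrap reproduces the biased normal limit for each of these three targets.
Their proof is the only one we know.
It passes through three rotation-specific theorems, a proposition and five lemmas.
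It takes the PC convergence rates and the original-sample limits from \citet{JUY23,JUY25}, and repeats arguments of those papers under the bootstrap law.
For the target $\bH$, it also uses a polar decomposition and expansions of the matrix square root and its inverse.

\subsection{A reduction to measurement error}

Our first simplification concerns the PC equation.
The usual route expands the Gram matrix of the panel into a signal term, two cross terms and a noise term.
The cross terms carry the bias, and their leading parts are extracted anew for each rotation and each inner product.
We do not separate them from the signal.
Splitting the panel along the true loadings leaves just two terms, as in \eqref{eq:split} below.
The first is built from the infeasible factor estimates obtained by regressing each cross section on the true loadings.
The second moves the normalized PCs by $o_p(T^{-1/2})$ \emph{in norm}, so it drops out of all the inner products at once.
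What remains is an errors-in-variables regression.
The rotations and the biases are found by elementary algebra from one $r\times r$ matrix, the second moment of the measurement error.

Our second simplification is that the bootstrap needs no PC theory of its own.
The expansion uses only stochastic orders and probability limits.
The bootstrap sample satisfies the same conditions under the joint law of the data and the resampling, so one proposition serves both samples.
The outside results needed are Weyl's and Markov's inequalities and the theorems of Slutsky and P\'olya.

\subsection{Relation to earlier arguments}

The theorem and its bias formulas are due to JY and \citet{JUY25}.
We also keep two steps of JY's proof: the exact orthogonality enjoyed by $\hat\bH_q$, and the entrywise solution of an eigenvector equation in their Lemma~A.3.

Several other ingredients are familiar.
\citet{BN20,BN23} shorten factor-model proofs by using norms of the error matrix and alternative rotations.
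The first-order equivalence of PCs and infeasible least squares is implicit in \citet{Bai03} and is emphasized by \citet{Bar22}.
Separating the signal directions from their complement is standard for spiked covariance matrices \citep{Paul07,WF17}.
\citet{BCHS} interpret the bias caused by generated regressors as measurement error.
Passing between conditional and joint stochastic orders is a standard device, used for example by \citet{CH10}.
What we add is the form of the equivalence given in Lemma~\ref{lem:pc}, which is accurate enough to retain the bias when strengths differ, and the derivation of all three limits from it.
The recent general expansions of \citet{ZL26} do not supply this directly, since their remainder is of the order of the squared noise-to-signal ratio, which here is the order of the bias.

Sections~\ref{sec:model} and~\ref{sec:boot} set out the model and the bootstrap, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:con} concludes.
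The Appendix contains the whole proof.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the spectral norm and $\odot$ for the entrywise product.
Stochastic orders of matrices refer to this norm, and limits are taken as $N,T\to\infty$ with $r$ and $p$ fixed.
Throughout,
\[
\bA_1\simeq\bA_2\qquad\text{means}\qquad\|\bA_1-\bA_2\|=o_p(T^{-1/2}).
\]
This relation is preserved under multiplication by $O_p(1)$ matrices.
Every inverse below exists with probability tending to one, and statistics may be defined arbitrarily on the remaining event.

\section{Factor-augmented regression}\label{sec:model}

Stacking the observations gives $\by=\bF^*\bgamma^*+\bW\bbeta+\beps$ and the $T\times N$ panel $\bX=\bF^*\bB^{*\prime}+\bE$, where $\bF^*$ and $\bB^*$ have rank $r$.
The singular value decomposition of $\bF^*\bB^{*\prime}$ provides an invertible $\bH$ such that $\bF:=\bF^*\bH$ and $\bB:=\bB^*(\bH')^{-1}$ satisfy
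\begin{equation}\label{eq:model}
\by=\bZ\bdelta^0+\beps,\qquad \bX=\bF\bB'+\bE,\qquad T^{-1}\bF'\bF=\bI,\qquad \bB'\bB=\bLambda .
\end{equation}
Here $\bLambda=\diag(\lambda_1,\dots,\lambda_r)$ is in decreasing order, $\bZ:=(\bF,\bW)$, $\bdelta^0:=(\bgamma^{0\prime},\bbeta')'$ and $\bgamma^0:=\bH^{-1}\bgamma^*$.
Our $\bF,\bB,\bZ$ are JY's $\bF^0,\bB^0,\bZ^0$.

Let $\hat\bLambda=\diag(\hat\lambda_1,\dots,\hat\lambda_r)$ contain the $r$ largest eigenvalues of $T^{-1}\bX\bX'$ in decreasing order, and let $\hat\bU$ contain corresponding orthonormal eigenvectors.
Put
\[
\hat\bF:=\sqrt T\,\hat\bU,\qquad \hat\bB:=T^{-1}\bX'\hat\bF,\qquad \bU:=T^{-1/2}\bF,\qquad \bQ:=\bU'\hat\bU .
\]
Then $T^{-1}\hat\bF'\hat\bF=\bI$, $\hat\bB'\hat\bB=\hat\bLambda$ and $\|\bQ\|\le1$.
Column signs are chosen so that $Q_{kk}\ge0$.\footnote{This is the convention of \citet{JUY23}, on which JY's proof relies. JY describe it as positive sample correlation with the reference factor. The proof of Lemma~\ref{lem:rot} shows, before using signs, that each column of $\hat\bU$ is within $o_p(1)$ of plus or minus that of $\bU$. Centering the correlations therefore makes no asymptotic difference when the sample variances of the factors stay away from zero, as they do if $\bW$ contains an intercept.}
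With $\hat\bZ:=(\hat\bF,\bW)$, the estimator is $\hat\bdelta=(\hat\bgamma',\hat\bbeta')':=(\hat\bZ'\hat\bZ)^{-1}\hat\bZ'\by$.

The data-dependent rotations are $\hat\bH:=\bB^{*\prime}\bB^*(T^{-1}\bF^{*\prime}\hat\bF)\hat\bLambda^{-1}$ and $\hat\bH_q:=(T^{-1}\hat\bF'\bF^*)^{-1}$.
Each $\bR\in\{\hat\bH,\hat\bH_q,\bH\}$ defines a target $\bdelta_{\bR}:=(\bgamma_{\bR}',\bbeta')'$ with $\bgamma_{\bR}:=\bR^{-1}\bgamma^*$.
Substituting $\bF^*=\bF\bH^{-1}$ and $\bB^*=\bB\bH'$ expresses the targets in terms of \eqref{eq:model} alone:
\begin{equation}\label{eq:targets}
\bgamma_{\bH}=\bgamma^0,\qquad
\bgamma_{\hat\bH_q}=\bQ'\bgamma^0,\qquad
\bgamma_{\hat\bH}=\tilde\bH^{-1}\bgamma^0,\quad\text{where }\tilde\bH:=\bLambda\bQ\hat\bLambda^{-1}.
\end{equation}

\section{Bootstrap procedure}\label{sec:boot}

The procedure of JY has two steps.
\begin{enumerate}
\item Draw errors $(\bE^\dag,\beps^\dag)$, and form $\bX^\dag=\hat\bF\hat\bB'+\bE^\dag$ and $\by^\dag=\hat\bZ\hat\bdelta+\beps^\dag$.
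\item Compute the estimator $\hat\bdelta^\dag$ from $(\by^\dag,\bX^\dag,\bW)$ and the target $\bdelta_{\bR}^\dag$ from \eqref{eq:targets}, with $(\hat\bF,\hat\bB,\hat\bLambda,\hat\bdelta)$ in the role of $(\bF,\bB,\bLambda,\bdelta^0)$.
\end{enumerate}
The bootstrap sample is thus another instance of model \eqref{eq:model}.

We write $\Pro^\dag$ and $\E^\dag$ for probability and expectation given all the original variables.
Resampling uses only the observed ones, so including the latent ones is harmless.
The symbol $\CDb$ means that the bounded Lipschitz distance between the conditional law and the limit tends to zero in probability.
The symbols $O_p$, $o_p$ and $\CP$ always refer to the \emph{joint} law $\Pro$ of the original variables and the bootstrap errors.

\section{Bootstrap validity}\label{sec:main}

\subsection{Assumptions}

We list only what the proof uses.
Remark~\ref{rem:ass} checks that JY's assumptions imply each item.

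\begin{ass}[Signal strength]\label{a:signal}
$\bLambda=\bD\bN$, where $\bN=\diag(N^{\alpha_1},\dots,N^{\alpha_r})$ for constants $1\ge\alpha_1\ge\dots\ge\alpha_r>0$, and $\bD=\diag(d_1,\dots,d_r)$ may be random.
The quantities $d_k$ and $1/d_k$ are $O_p(1)$, and so is $1/(d_\ell-d_k)$ whenever $k\ne\ell$ and $\alpha_k=\alpha_\ell$.
\end{ass}

\begin{ass}[Errors]\label{a:errors}
With $\bV:=T^{-1/2}\bE\bB\bN^{-1/2}$:
(i) $\|\bE\|^2=O_p(N+T)$;
(ii) $\|\bE'\bF\|^2=O_p(NT)$;
(iii) $\bV'(\bZ,\beps)=O_p(1)$;
(iv) $\|\beps\|$ and $\|\bZ'\beps\|$ are $O_p(\sqrt T)$;
(v) $\bV'\bV\CP\bGamma$, a constant matrix.
\end{ass}

\begin{ass}[Regressors and coefficients]\label{a:reg}
$T^{-1}\bZ'\bZ\CP\bSigma_{ZZ}$ and $\bgamma^0\CP\bar\bgamma$, where the limits are constant and $\bSigma_{ZZ}$ is positive definite.
Its lower left block, the limit of $T^{-1}\bW'\bF$, is denoted by $\bSigma_{WF}$.
\end{ass}

\begin{ass}[Score]\label{a:clt}
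$T^{-1/2}\bZ'\beps\CD N(\bzero,\bSigma_{Z\epsilon})$ with $\bSigma_{Z\epsilon}$ positive definite.
\end{ass}

\begin{ass}[Bootstrap errors]\label{a:boot}
Assumption~\ref{a:errors} holds for $(\hat\bF,\hat\bB,\hat\bZ,\bE^\dag,\beps^\dag)$ with the same $\bGamma$, and $T^{-1/2}\hat\bZ'\beps^\dag\CDb N(\bzero,\bSigma_{Z\epsilon})$.
\end{ass}

\begin{rem}[Comparison with the assumptions of JY]\label{rem:ass}
The table gives the assumptions of JY from which each of ours follows.
Its last row yields Assumption~\ref{a:boot}.
\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccccccc}
\hline
Here & 1 & 2(i) & 2(ii) & 2(iii) & 2(iv) & 2(v) & 3 & 4\\
\hline
JY, sample & 2 & 3(iv) & 4(iii) & 4(iv), 5 & 6(i),(iii) & 4(v) & 6(ii),(iii) & 6(iii)\\
JY, bootstrap & -- & $3^\dag$(iv) & $4^\dag$(ii) & $4^\dag$(iii), $5^\dag$ & $6^\dag$ & $4^\dag$(iv), $7^\dag$ & -- & $6^\dag$(ii), $7^\dag$\\
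\hline
\end{tabular}
\end{center}
JY assume $\bH\CP\bH_0$ with $\bH_0$ invertible, so $\bar\bgamma=\bH_0^{-1}\bgamma^*$.
Where they bound a second moment, Markov's inequality gives our stochastic order.
For 2(ii), one first sums over $i$ their bound on the second moment of $T^{-1/2}\sum_t\mathbf{z}_te_{t,i}$.
That bound is read as uniform in $i$ in both samples, as it is in their Appendix~A.3.
Their bootstrap central limit theorem is standardized by a covariance matrix that converges to $\bSigma_{Z\epsilon}$, so Slutsky's theorem gives ours.

JY state the bootstrap conditions under $\Pro^\dag$.
For any event $A$, we have $\Pro(A)=\E[\Pro^\dag(A)]$ and $0\le\Pro^\dag(A)\le1$.
Hence a statistic that is conditionally negligible, or conditionally bounded, in probability is $o_p(1)$, or $O_p(1)$, under the joint law.
Finally, if $Y\ge0$ and $\E^\dag Y=O_p(1)$, then $Y=O_p(1)$, because $\Pro(Y>a^2)\le\Pro(\E^\dag Y>a)+1/a$ for every $a>0$.
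\end{rem}

\subsection{Limit distributions and validity for the three targets}

The rate conditions are
\begin{equation}\label{eq:rate}
\alpha_r>1/2,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \sqrt T N^{-\alpha_r}\to c_2\in[0,\infty),
\end{equation}
and, for $\bR=\hat\bH$ only,
\begin{equation}\label{eq:rate1}
\sqrt T N^{\alpha_1/2-3\alpha_r/2}\to c_1\in[0,\infty).
\end{equation}
Condition \eqref{eq:rate1} implies the last part of \eqref{eq:rate} with $c_2=\nu c_1$, where $\nu:=1\{\alpha_1=\alpha_r\}$.
These are therefore exactly the rates required by JY.

Define $r\times r$ matrices $\bG$, $\bar\bG$ and $\bC$ by
\begin{gather*}
G_{k\ell}:=1\{\alpha_k=\alpha_1,\ \alpha_\ell=\alpha_r\}\frac{\Gamma_{k\ell}}{d_\ell^2},\qquad
\bar G_{k\ell}:=1\{\alpha_k=\alpha_\ell=\alpha_r\}\frac{\Gamma_{k\ell}}{d_kd_\ell},\\
C_{k\ell}:=\frac{\lambda_k}{\lambda_\ell-\lambda_k}\quad(k\ne\ell),\qquad C_{kk}:=-\frac12 .
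\end{gather*}
Every entry of $\bC+\bC'$ equals $-1$.
Assumption~\ref{a:signal} gives $\bC=O_p(1)$: an off-diagonal entry is $d_k/(d_\ell-d_k)$ if $\alpha_k=\alpha_\ell$, and otherwise tends in probability to $0$ or $-1$.
The covariance matrix is $\bSigma_{\bdelta}:=\bSigma_{ZZ}^{-1}\bSigma_{Z\epsilon}\bSigma_{ZZ}^{-1}$, and the biases $\bmu_{\bR}=\bmu_{\bR}(\bD)$ are
\begin{gather*}
\bmu_{\hat\bH}:=-c_1\bSigma_{ZZ}^{-1}\binom{\bG+\nu\bar\bG}{\bSigma_{WF}\bG}\bar\bgamma,\qquad
\bmu_{\hat\bH_q}:=c_2\bSigma_{ZZ}^{-1}\binom{\bzero}{\bSigma_{WF}\bar\bG}\bar\bgamma,\\
\bmu_{\bH}:=\bmu_{\hat\bH_q}+c_2\binom{\bC'\odot\bar\bG}{\bzero}\bar\bgamma .
\end{gather*}
These agree with Appendix~A.1 of JY.
Indeed, $\nu\bar\bG=\nu\bD^{-1}\bGamma\bD^{-1}$, and their eigengap matrix $\bM$ equals $\bC+\bI/2$ wherever $\bar\bG$ is nonzero, so their $\frac12(\bM'-\bM-\mathbf{1}_{r\times r})\odot\bar\bG$ is $\bC'\odot\bar\bG$.

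\begin{thm}[Theorems 1 and 2 of JY]\label{thm:main}
Let $\bR\in\{\hat\bH,\hat\bH_q,\bH\}$.
Suppose that Assumptions~\ref{a:signal}--\ref{a:boot} and \eqref{eq:rate} hold, together with \eqref{eq:rate1} if $\bR=\hat\bH$.
Then
\begin{equation}\label{eq:limits}
\sqrt T(\hat\bdelta-\bdelta_{\bR})-\bmu_{\bR}\CD N(\bzero,\bSigma_{\bdelta}),\qquad
\sqrt T(\hat\bdelta^\dag-\bdelta_{\bR}^\dag)-\bmu_{\bR}\CDb N(\bzero,\bSigma_{\bdelta}).
\end{equation}
In particular, for constant $\bmu_{\bR}$, both scaled estimation errors have the limit $N(\bmu_{\bR},\bSigma_{\bdelta})$, and
\begin{equation}\label{eq:valid}
\sup_{\bx\in\mathbb{R}^{r+p}}\Big|\Pro^\dag\big[\sqrt T(\hat\bdelta^\dag-\bdelta_{\bR}^\dag)\le\bx\big]-\Pro\big[\sqrt T(\hat\bdelta-\bdelta_{\bR})\le\bx\big]\Big|=o_p(1).
\end{equation}
\end{thm}

\begin{rem}[Random signal scales]\label{rem:random}
JY's statement and proof treat $N(\bmu_{\bR},\bSigma_{\bdelta})$ as a fixed law, which is the case of constant $\bmu_{\bR}$.
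The centered form \eqref{eq:limits} also covers a bias that is random through $\bD$.
In that case \eqref{eq:valid} holds if and only if $\bmu_{\bR}$ differs from a nonrandom sequence by $o_p(1)$.
Sufficiency is part of the proof of the theorem.
For necessity, let $\Phi$ be the standard normal distribution function and $\sigma_j^2:=[\bSigma_{\bdelta}]_{jj}$.
Evaluating the $j$th marginal distribution functions at zero, \eqref{eq:limits} and \eqref{eq:valid} show that $\Phi(-\mu_{\bR,j}/\sigma_j)$ is nonrandom up to $o_p(1)$.
Since $\mu_{\bR,j}=O_p(1)$, inverting $\Phi$ shows the same for $\mu_{\bR,j}$.
\end{rem}

\section{Conclusion}\label{sec:con}

We have proved bootstrap validity for the three targets by reducing regression on PCs to regression on factors measured with error.
Because the second-moment matrix of this error determines every bias, the bootstrap has only to reproduce that matrix and the law of the score.
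As in JY, the result is first order and rests on high-level conditions for the resampled errors, which must be checked for any particular resampling scheme.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem[Bai(2003)]{Bai03}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Ng(2006)]{BN06}
Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

\bibitem[Bai and Ng(2020)]{BN20}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Bai and Ng(2023)]{BN23}
Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.

\bibitem[Barigozzi(2022)]{Bar22}
Barigozzi, M. (2022). Principal component analysis for high-dimensional approximate factor models in time series: Assumptions, asymptotic theory, and identification. arXiv:2211.01921.

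\bibitem[Battaglia et al.(2024)]{BCHS}
Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024). Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585.

\bibitem[Cheng and Huang(2010)]{CH10}
Cheng, G. and Huang, J. Z. (2010). Bootstrap consistency for general semiparametric M-estimation. \emph{Annals of Statistics} 38, 2884--2915.

\bibitem[Gon\c{c}alves and Perron(2014)]{GP14}
Gon\c{c}alves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182, 156--173.

\bibitem[Jiang et al.(2023)]{JUY23}
Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625, version of August 2026.

\bibitem[Jiang et al.(2025)]{JUY25}
Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

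\bibitem[Jiang and Yamagata(2026)]{JY}
Jiang, P. and Yamagata, T. (2026). Bootstrap inference in factor-augmented regressions with weak factors. arXiv:2510.00947, version of October 15, 2026.

\bibitem[Ludvigson and Ng(2011)]{LN11}
Ludvigson, S. C. and Ng, S. (2011). A factor analysis of bond risk premia. In A. Ullah and D. E. A. Giles (eds.), \emph{Handbook of Empirical Economics and Finance}. Chapman and Hall.

\bibitem[Paul(2007)]{Paul07}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17, 1617--1642.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Fan(2017)]{WF17}
Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Annals of Statistics} 45, 1342--1374.

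\bibitem[Zhong and Ling(2026)]{ZL26}
Zhong, Z. S. and Ling, S. (2026). High-order perturbation and inference for low-rank models: A unified and deterministic framework. arXiv:2612.36419.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results and proofs}

Section~\ref{app:thm} deduces Theorem~\ref{thm:main} from a single expansion.
Section~\ref{app:prop} derives the expansion from two lemmas, which are proved directly from the assumptions in Section~\ref{app:lem}.

\subsection{A common expansion and proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{prop}\label{prop:exp}
Consider any instance of model \eqref{eq:model} that satisfies Assumptions~\ref{a:signal}--\ref{a:reg} and \eqref{eq:rate}, together with \eqref{eq:rate1} if $\bR=\hat\bH$.
Then $\hat\bD:=\hat\bLambda\bN^{-1}=\bD+o_p(1)$, $T^{-1}\hat\bZ'\hat\bZ\CP\bSigma_{ZZ}$, and
\begin{equation}\label{eq:exp}
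\sqrt T(\hat\bdelta-\bdelta_{\bR})=\bSigma_{ZZ}^{-1}T^{-1/2}\bZ'\beps+\bmu_{\bR}(\bD)+o_p(1).
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first limit in \eqref{eq:limits} follows from \eqref{eq:exp} and Assumption~\ref{a:clt}.

We now check Assumptions~\ref{a:signal}--\ref{a:reg} for the bootstrap sample under the joint law.
If $1/a=O_p(1)$ and $\hat a-a=o_p(1)$, then $1/\hat a-1/a=o_p(1)$.
Replacing $\bD$ by $\hat\bD$ therefore changes each quantity listed in Assumption~\ref{a:signal} by $o_p(1)$, so that assumption is inherited.
Each entry of $\bmu_{\bR}$ is a fixed polynomial in those quantities, so also $\bmu_{\bR}(\hat\bD)=\bmu_{\bR}(\bD)+o_p(1)$.
Assumption~\ref{a:errors} is part of Assumption~\ref{a:boot}.
Assumption~\ref{a:reg} holds with the same limits, because $T^{-1}\hat\bZ'\hat\bZ\CP\bSigma_{ZZ}$ and \eqref{eq:exp} with $\bR=\bH$ gives $\hat\bgamma\CP\bar\bgamma$.

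Proposition~\ref{prop:exp} thus applies to the bootstrap sample and yields
\[
\sqrt T(\hat\bdelta^\dag-\bdelta_{\bR}^\dag)-\bmu_{\bR}(\bD)=\bSigma_{ZZ}^{-1}T^{-1/2}\hat\bZ'\beps^\dag+\brho,\qquad \brho=o_p(1).
\]
Dropping $\brho$ changes the conditional law by at most $\E^\dag\min(2,\|\brho\|)$ in bounded Lipschitz distance.
This bound has expectation tending to zero, so Assumption~\ref{a:boot} gives the second limit in \eqref{eq:limits}.

Finally, suppose that $\bmu_{\bR}=\mathbf{m}+o_p(1)$ for a nonrandom sequence $\mathbf{m}$, as is the case when $\bmu_{\bR}$ is constant.
The difference can be absorbed in the remainders, so \eqref{eq:limits} holds with $\mathbf{m}$ in place of $\bmu_{\bR}$.
Let $\Psi$ be the distribution function of $N(\bzero,\bSigma_{\bdelta})$, which is continuous.
P\'olya's theorem states that weak convergence to a continuous distribution function on $\mathbb{R}^{r+p}$ implies uniform convergence of the distribution functions \citep[Lemma~2.11]{vdV}.
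Apply it to the first limit, and to the second along almost surely convergent subsequences.
Both probabilities in \eqref{eq:valid} are then within $o_p(1)$ of $\Psi(\bx-\mathbf{m})$, uniformly in $\bx$.
\end{proof}

\subsection{Proof of the expansion}\label{app:prop}

Regressing each row of $\bX$ on the true loadings gives the infeasible factor estimate $\bX\bB\bLambda^{-1}=\sqrt T(\bU+\bK)$.
Its normalized error and the second-moment matrix of that error are
\[
\bK:=T^{-1/2}\bE\bB\bLambda^{-1}=\bV\bD^{-1}\bN^{-1/2},\qquad \bOmega:=\bK'\bK .
\]
Assumptions~\ref{a:signal} and~\ref{a:errors}(iii),(v) give
\begin{equation}\label{eq:K}
\bK=O_p(N^{-\alpha_r/2}),\qquad \bK'(\bZ,\beps)=o_p(1),\qquad\text{and hence}\qquad \bK'\bU\simeq\bzero .
\end{equation}
The $(k,\ell)$ entries of $\bOmega$ and $\bLambda\bOmega\bLambda^{-1}$ are $[\bV'\bV]_{k\ell}$ multiplied by $N^{-(\alpha_k+\alpha_\ell)/2}/(d_kd_\ell)$ and by $N^{\alpha_k/2-3\alpha_\ell/2}/d_\ell^2$, respectively.
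Thus, under \eqref{eq:rate} and \eqref{eq:rate1} respectively,
\begin{equation}\label{eq:Omega}
\sqrt T\,\bOmega=c_2\bar\bG+o_p(1),\qquad \sqrt T\,\bLambda\bOmega\bLambda^{-1}=c_1\bG+o_p(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Lemmas~\ref{lem:pc} and~\ref{lem:rot} below give $\hat\lambda_k/\lambda_k\CP1$ and
\begin{equation}\label{eq:three}
\hat\bU\simeq(\bU+\bK)\bQ,\qquad \bQ\simeq\bI+\bC\odot\bOmega,\qquad \tilde\bH\simeq\bQ-\bLambda\bOmega\bLambda^{-1},
\end{equation}
the last under \eqref{eq:rate1}.
In particular, $\hat\bD=\bD+o_p(1)$, $\bQ\CP\bI$ and $\hat\bU-\bU=o_p(1)$, so $T^{-1}\hat\bZ'\hat\bZ\CP\bSigma_{ZZ}$.
Since all entries of $\bC+\bC'$ equal $-1$, we also have $\bQ\bQ'\simeq\bQ'\bQ\simeq\bI-\bOmega$.

\emph{The target $\hat\bH_q$.}
By \eqref{eq:targets}, $\by-\hat\bZ\bdelta_{\hat\bH_q}=\beps+\sqrt T(\bU-\hat\bU\bQ')\bgamma^0$, so
\[
\sqrt T(\hat\bdelta-\bdelta_{\hat\bH_q})=(T^{-1}\hat\bZ'\hat\bZ)^{-1}\big[T^{-1/2}\hat\bZ'\beps+\hat\bZ'(\bU-\hat\bU\bQ')\bgamma^0\big].
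\]
The block $\hat\bF'(\bU-\hat\bU\bQ')$ is exactly zero.
Since $\beps$ and $\bW$ are $O_p(\sqrt T)$, replacing $\hat\bU$ by $(\bU+\bK)\bQ$ in an inner product with either of them costs $o_p(1)$.
By \eqref{eq:K}, dropping $\bK$ then costs another $o_p(1)$.
Hence
\begin{align*}
\hat\bU'\beps&=\bQ'\bU'\beps+o_p(1)=\bU'\beps+o_p(1),\\
\bW'(\bU-\hat\bU\bQ')&=(T^{-1}\bW'\bF)\,\sqrt T(\bI-\bQ\bQ')+o_p(1)=c_2\bSigma_{WF}\bar\bG+o_p(1).
\end{align*}
This proves \eqref{eq:exp} for $\hat\bH_q$.
For the other two targets, it remains to add $\sqrt T(\bgamma_{\hat\bH_q}-\bgamma_{\bR})$ to the first $r$ coordinates.

\emph{The target $\bH$.}
The added term is $\sqrt T(\bQ'-\bI)\bgamma^0=c_2(\bC'\odot\bar\bG)\bar\bgamma+o_p(1)$, which turns $\bmu_{\hat\bH_q}$ into $\bmu_{\bH}$.

\emph{The target $\hat\bH$.}
By \eqref{eq:Omega} and \eqref{eq:three}, $\tilde\bH\CP\bI$ and
\[
\bQ'-\tilde\bH^{-1}=(\bQ'\tilde\bH-\bI)\tilde\bH^{-1}\simeq-\bOmega-\bLambda\bOmega\bLambda^{-1}.
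\]
The added term is therefore $-(c_2\bar\bG+c_1\bG)\bar\bgamma+o_p(1)$.
It turns $\bmu_{\hat\bH_q}$ into $\bmu_{\hat\bH}$, because $\binom{\bI}{\bzero}=\bSigma_{ZZ}^{-1}\binom{\bI}{\bSigma_{WF}}$ and $c_2=\nu c_1$.
\end{proof}

\subsection{Auxiliary lemmas}\label{app:lem}

In both lemmas, Assumptions~\ref{a:signal}--\ref{a:errors} and \eqref{eq:rate} are in force.
From Section~\ref{app:prop} we use only the definitions, \eqref{eq:K}, and the bound $\bOmega=O_p(T^{-1/2})$ from \eqref{eq:Omega}.

\begin{lem}[Reduction to measurement error]\label{lem:pc}
We have $\hat\lambda_k/\lambda_k\CP1$ for each $k\le r$, and
\begin{equation}\label{eq:pc}
\hat\bU\simeq(\bU+\bK)\bQ,\qquad \bQ\simeq\bLambda(\bQ+\bK'\hat\bU)\hat\bLambda^{-1}.
\end{equation}
\end{lem}

\begin{proof}
Assumption~\ref{a:errors}(i),(ii) and \eqref{eq:rate} give
\begin{equation}\label{eq:noise}
\frac{\|\bE\|^2}{T\lambda_r}=O_p\Big(\frac{N+T}{TN^{\alpha_r}}\Big)=O_p(T^{-1/2}),\qquad
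\frac{\|\bE'\bU\|^2}{T\lambda_r}=O_p\Big(\frac{N}{TN^{\alpha_r}}\Big)=o_p(T^{-1/2}).
\end{equation}
Weyl's inequality states that a perturbation moves each singular value by at most its spectral norm.
Thus $|\hat\lambda_k^{1/2}-\lambda_k^{1/2}|\le\|\bE\|/\sqrt T=o_p(\lambda_r^{1/2})$, which proves the first claim.

Let $\bP:=\bB\bLambda^{-1}\bB'$ be the orthogonal projection onto the columns of $\bB$.
Since $\bX\bP=\sqrt T(\bU+\bK)\bB'$ and $\bX(\bI-\bP)=\bE(\bI-\bP)$, we have the exact identity
\begin{equation}\label{eq:split}
T^{-1}\bX\bX'=(\bU+\bK)\bLambda(\bU+\bK)'+\bS,\qquad \bS:=T^{-1}\bE(\bI-\bP)\bE' .
\end{equation}
Here $\|\bS\|\le\|\bE\|^2/T$ and $\|\bS\bU\|\le\|\bE\|\|\bE'\bU\|/T$, so \eqref{eq:noise} gives
\[
\|\bS\|/\hat\lambda_r=O_p(T^{-1/2}),\qquad \|\bS\bU\|/\hat\lambda_r=o_p(T^{-1/2}).
\]
Multiplying \eqref{eq:split} on the right by $\hat\bU\hat\bLambda^{-1}$ yields
\[
\hat\bU=(\bU+\bK)\bJ+\bDelta,\qquad \bJ:=\bLambda(\bQ+\bK'\hat\bU)\hat\bLambda^{-1},\qquad \bDelta:=\bS\hat\bU\hat\bLambda^{-1}.
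\]
Both $\bK$ and $\bDelta$ are $o_p(1)$, and $\|\bJ\|=\|\bU\bJ\|\le1+\|\bK\|\|\bJ\|+\|\bDelta\|$.
Hence $\bJ=O_p(1)$, however large $\lambda_1/\lambda_r$ is, and $\hat\bU-\bU\bJ=\bK\bJ+\bDelta=o_p(1)$.
It follows that
\[
\|\bDelta\|\le\frac{\|\bS\bU\|}{\hat\lambda_r}\,\|\bJ\|+\frac{\|\bS\|}{\hat\lambda_r}\,\|\hat\bU-\bU\bJ\|=o_p(T^{-1/2}).
\]
Thus $\hat\bU\simeq(\bU+\bK)\bJ$.
Multiplying on the left by $\bU'$ and using $\bU'\bK\simeq\bzero$ gives $\bQ\simeq\bJ$.
Both parts of \eqref{eq:pc} follow.
\end{proof}

\begin{lem}[Rotations]\label{lem:rot}
\textup{(i)} $\bQ\simeq\bI+\bC\odot\bOmega$.
\textup{(ii)} If \eqref{eq:rate1} holds, then $\tilde\bH\simeq\bQ-\bLambda\bOmega\bLambda^{-1}$.
\end{lem}

\begin{proof}
(i) The first part of \eqref{eq:pc} and $\bK'\bU\simeq\bzero$ give
\begin{equation}\label{eq:gram}
\bK'\hat\bU\simeq\bOmega\bQ,\qquad \bI=\hat\bU'\hat\bU\simeq\bQ'\bQ+\bQ'\bOmega\bQ .
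\end{equation}
Let $k\ne\ell$.
Multiply the $(k,\ell)$ entry of the second part of \eqref{eq:pc} by $\hat\lambda_\ell/(\lambda_\ell-\lambda_k)=(1+C_{k\ell})\hat\lambda_\ell/\lambda_\ell$, which is $O_p(1)$.
After rearranging,
\[
\frac{\hat\lambda_\ell-\lambda_k}{\lambda_\ell-\lambda_k}\,Q_{k\ell}\simeq C_{k\ell}[\bK'\hat\bU]_{k\ell}\simeq C_{k\ell}[\bOmega\bQ]_{k\ell}=O_p(T^{-1/2}).
\]
The fraction equals $1+(1+C_{k\ell})(\hat\lambda_\ell/\lambda_\ell-1)=1+o_p(1)$, so it can be dropped.
In particular, the off-diagonal entries of $\bQ$ are $O_p(T^{-1/2})$.
The diagonal of the second relation in \eqref{eq:gram} then reads $1-Q_{kk}^2\simeq[\bQ'\bOmega\bQ]_{kk}$.
Since $Q_{kk}\ge0$, we have shown that
\[
Q_{k\ell}\simeq C_{k\ell}[\bOmega\bQ]_{k\ell}\quad(k\ne\ell),\qquad
Q_{kk}-1\simeq-\frac{[\bQ'\bOmega\bQ]_{kk}}{1+Q_{kk}} .
\]
Hence $\bQ\CP\bI$.
As $\bOmega=O_p(T^{-1/2})$, we may now replace $\bQ$ by $\bI$ on both right-hand sides, which proves (i).

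(ii) Put $\bL:=\bK\bLambda/\lambda_r=\bV\bN^{1/2}/\lambda_r$.
The second part of \eqref{eq:pc} says that
\[
\bQ-\tilde\bH\simeq\bL'\hat\bU\,(\lambda_r\hat\bLambda^{-1}).
\]
Because $\alpha_r>1/2$, we have $\bN^{1/2}/\lambda_r=O_p(N^{\alpha_1/2-\alpha_r})=o_p(1)$.
Assumption~\ref{a:errors}(iii),(v) therefore gives $\bL=o_p(1)$ and $\bL'\bU\simeq\bzero$, while \eqref{eq:rate1} gives $\bL'\bK=O_p(N^{\alpha_1/2-3\alpha_r/2})=O_p(T^{-1/2})$.
By the first part of \eqref{eq:pc}, $\bL'\hat\bU\simeq\bL'\bK\bQ\simeq\bL'\bK$.
Finally, $\lambda_r\hat\bLambda^{-1}=\lambda_r\bLambda^{-1}+o_p(1)$ and $\|\lambda_r\bLambda^{-1}\|=1$, so
\[
\bQ-\tilde\bH\simeq\bL'\bK\,(\lambda_r\bLambda^{-1})=\bLambda\bOmega\bLambda^{-1}.\qedhere
\]
\end{proof}

\end{document}
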